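\documentclass[a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On Fractional Vertices in Integer Optimal Control with
Total Variation Regularization: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the linear programming relaxation of the trust-region subproblems
that occur in integer optimal control with total variation regularization.
Manns and Severitt proved that the fractional entries of a vertex solution
share one value and occupy a connected part of the grid, and that they occur
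only if the trust region is exhausted. We give a short direct proof. After an
affine substitution, every constraint except the trust-region constraint is an
edge of an auxiliary graph. A vertex then yields a spanning forest with at most
two trees, one of which carries integer values and the other a single value.
The proof works on every graph and extends to additional linear constraints.
\end{abstract}

\section{Introduction}
The subject of this note is the problem
\begin{gather}\label{eq:trip}
\begin{aligned}
\min_{d}\quad & \sum_{v\in V} c_v d_v
   + \alpha \sum_{uv\in E} |x_u+d_u-x_v-d_v| \\
\text{s.t.}\quad & x_v+d_v\in\Xi \text{ for all } v\in V,
   \qquad \sum_{v\in V}|d_v|\le\Delta .
\end{aligned}
\tag{TR-IP}
\end{gather}
Its data are a finite simple graph $G=(V,E)$, a finite set $\Xi$ of consecutive
integers, vectors $x\in\Xi^V$ and $c\in\mathbb{R}^V$, and numbers $\alpha>0$ and
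$\Delta\ge0$. The trust-region method of \cite{LM} for integer optimal control
with a total variation penalty solves such a problem in each iteration. There,
$x$ is the current control, $d$ is the step, and $G$ records which cells of the
discretization are neighbors.

If $G$ is a path, \eqref{eq:trip} reduces to a shortest-path problem, see
\cite{SM}. Manns and Severitt \cite{MS} study two-dimensional grids. Their
central structural result says that a vertex solution of the linear programming
relaxation has at most one fractional component \cite[Theorem 3]{MS}, and none
unless the trust-region constraint is active \cite[Theorem 4]{MS}. The cutting
planes in \cite{MS,BMMS} rest on this result. These subproblems are also the
topic of the thesis \cite{Sev}, whose full text we have not consulted.

The proof in \cite{MS} is by perturbation. Two fractional components are shifted
by amounts that an auxiliary lemma balances against each other. The admissible
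amounts depend on whether the components touch, and a case analysis shows that
no argument of an absolute value changes its sign. A second perturbation treats
an inactive trust-region constraint.

The work closest to ours is that of Yang \cite[Propositions 1 and 3]{Yang}, who
proves the analogous result on general graphs for values in $[0,1]$ and a linear
budget constraint. The description of bases by rooted spanning forests in this
setting is due to him. He first bounds the number of components without a root
by constructing linear dependencies among basis columns, with cases according to
the status of the slack variable and the budget weights of the components. He
then uses this bound in a count to show that the components are trees. In the
absence of a budget constraint, a related description of edge directions by
connected sets is derived from Graver bases and total unimodularity in
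\cite{YLB}.

\paragraph{Contribution}
We prove Theorems 3 and 4 of \cite{MS} together, for every graph and every
vertex, by counting the edges of one forest. The simplification comes from a
substitution after which each constraint, apart from the trust-region
constraint, compares a variable with another variable or with an integer.
Linearly independent constraints of this kind cannot form a cycle, so the count
alone gives the result. We need neither the perturbations and sign analysis of
\cite{MS} nor the column dependencies and cases of \cite{Yang}.

Our tools are classical, and we claim only their use for this theorem. The
substitution comes from the identity $\max\{a,b\}=\frac12(a+b+|a-b|)$ and is a
variant of the map between the cut polytope and the Boolean quadric polytope,
see \cite{DS}. It produces a marked order polyhedron. The faces of such
polyhedra, also under linear side conditions, are described by connected
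partitions in \cite{Pegel}, following \cite{Stanley}. The link between linear
independence and forests is the one that underlies the network simplex method.
For precedence-constrained linear programs, the number of distinct fractional
values of a vertex is bounded by the number of side constraints in \cite{BZ}.
The proof below does not invoke any result of these papers.

\paragraph{Structure of the remainder}
Section \ref{sec:lp} states the relaxation. Section \ref{sec:structure} contains
the substitution and the proof, followed by an example and the extension to
several side constraints. Section \ref{sec:conclusion} concludes.

\paragraph{Notation}
Graphs have \emph{nodes} and polyhedra have \emph{vertices}. A set $S\subset V$
is \emph{connected} if the subgraph of $G$ induced by $S$ is connected. A number
is \emph{fractional} if it is not an integer. An inequality is \emph{active} at
a point if it holds there with equality. We use the textbook fact that a point
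of a polyhedron in $\mathbb{R}^n$ is a vertex if and only if $n$ of its active
inequalities have linearly independent coefficient vectors, see
\cite[Section 8.5]{Schrijver}.

\section{The linear programming relaxation of the subproblem}\label{sec:lp}
As in \cite{MS}, the absolute values in \eqref{eq:trip} are bounded by auxiliary
variables. Let $P$ be the set of all
$(d,\delta,\beta)\in\mathbb{R}^V\times\mathbb{R}^V\times\mathbb{R}^E$ with
\begin{equation}\label{eq:P}
\begin{aligned}
\min\Xi &\le x_v+d_v\le\max\Xi && \text{for all } v\in V,\\
-\delta_v &\le d_v\le\delta_v && \text{for all } v\in V,\\
-\beta_{uv} &\le x_u+d_u-x_v-d_v\le\beta_{uv} && \text{for all } uv\in E.
\end{aligned}
\end{equation}
Let $P_\Delta$ be the set of points of $P$ that satisfy the \emph{capacity
constraint} $\sum_{v\in V}\delta_v\le\Delta$. The relaxation is
\begin{equation}\label{eq:lp}
\min_{d,\delta,\beta}\ \sum_{v\in V}c_vd_v+\alpha\sum_{uv\in E}\beta_{uv}
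\quad\text{s.t.}\quad (d,\delta,\beta)\in P_\Delta .
\tag{LP}
\end{equation}
For the $N\times M$ grid this is exactly the linear program of \cite{MS}, where
the edge variables of the two grid directions are called $\beta$ and $\gamma$.
A \emph{vertex solution} is an optimal vertex of $P_\Delta$. Optimality will not
be needed.

\section{Structure of the polyhedron $P_\Delta$}\label{sec:structure}
We begin with the notion in which the result of \cite{MS} is phrased.

\begin{definition}
Let $(d,\delta,\beta)\in P$. The \textbf{value} of a node $v$ is $x_v+d_v$. A
\textbf{maximal connected component} is an inclusion-maximal connected set of
nodes of equal value. It is a \textbf{fractional component} if this value is
fractional.
\end{definition}

We replace $(d,\delta,\beta)$ by the $n\coloneqq2|V|+|E|$ variables
\begin{equation}\label{eq:sub}
y_v\coloneqq x_v+d_v,\qquad
p_v\coloneqq\tfrac12(y_v+x_v+\delta_v),\qquad
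q_{uv}\coloneqq\tfrac12(y_u+y_v+\beta_{uv}).
\end{equation}
These equations can be solved for $d$, $\delta$, and $\beta$. Hence they define
an affine bijection of $\mathbb{R}^n$, which maps vertices to vertices.

\begin{lemma}\label{lem:order}
In the variables \eqref{eq:sub}, the inequalities \eqref{eq:P} read
\begin{equation}\label{eq:order}
\min\Xi\le y_v\le\max\Xi,\qquad
x_v\le p_v,\quad y_v\le p_v,\qquad
y_u\le q_{uv},\quad y_v\le q_{uv}
\end{equation}
for $v\in V$ and $uv\in E$, respectively.
\end{lemma}
\begin{proof}
The inequalities $a-b\le t$ and $b-a\le t$ are rearrangements of
$a\le\frac12(a+b+t)$ and $b\le\frac12(a+b+t)$. Take
$(a,b,t)=(y_v,x_v,\delta_v)$ and $(a,b,t)=(y_u,y_v,\beta_{uv})$.
\end{proof}

We regard the system \eqref{eq:order} as a multigraph $H$. Its nodes are the $n$
variables and a root $r$, which stands for all the integer constants. Each
inequality is an edge that joins its two sides. Thus $H-r$ is a copy of $G$ on
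the nodes $y_v$ in which each edge $uv$ is subdivided by $q_{uv}$ and each $y_v$
has a leaf $p_v$ attached, see Figure \ref{fig:forest}.

\begin{theorem}[Manns and Severitt]\label{thm:main}
Let $(d,\delta,\beta)$ be a vertex of $P_\Delta$, and suppose that the set
$F\coloneqq\{v\in V \mid x_v+d_v\notin\mathbb{Z}\}$ is not empty. Then $F$ is
connected, all nodes of $F$ have the same value, and
$\sum_{v\in V}|d_v|=\sum_{v\in V}\delta_v=\Delta$.
\end{theorem}
\begin{proof}
We work in the variables \eqref{eq:sub} and choose $n$ linearly independent
active constraints. Those other than the capacity constraint are edges of $H$.
They contain no cycle, because the coefficient vectors along a cycle, suitably
signed, sum to zero. So they form a forest with at least $n-1$ edges on the
$n+1$ nodes of $H$. This forest has at most two trees.

Each edge of the forest equates a variable with another variable or with an
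integer. Hence all variables in the tree of $r$ are integers. As
$F\neq\emptyset$, there is a second tree $T$, and it contains $y_v$ for every
$v\in F$. All variables in $T$ are equal. Therefore $F=\{v \mid y_v\in T\}$, and
the nodes of $F$ have the same value. Since $T$ avoids $r$, the path in $T$
between two of its $y$-nodes has the form
$y_{v_0},q_{v_0v_1},y_{v_1},\dots,y_{v_\ell}$. Then $v_0,v_1,\dots,v_\ell$ is a
path of $G$ inside $F$, so $F$ is connected.

With two trees the forest has only $n-1$ edges, so the capacity constraint was
chosen and is active. Finally, neither tree consists of a node $p_v$ alone. Thus
one of the inequalities $-\delta_v\le d_v\le\delta_v$ is active for each $v$,
which means $\delta_v=|d_v|$.
\end{proof}

\begin{remark}
If $F\neq\emptyset$, the theorem says that $F$ is the only fractional component
and that the capacity is exhausted. If $F=\emptyset$, then $x+d\in\Xi^V$ because
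$\Xi$ consists of consecutive integers. For grid graphs and optimal vertices,
these are Theorems 3 and 4 of \cite{MS}.
\end{remark}

\begin{example}\label{ex:path}
Let $G$ be the path with nodes $1,2,3$, and let $\Xi=\{0,1\}$, $x\equiv0$, and
$\Delta=1$, so that $n=8$. Read as equations, the seven solid edges in Figure
\ref{fig:forest} give $y_3=p_3=0$ and a common value $\tau$ for the other six
variables. The active capacity constraint becomes $2\tau=1$. We obtain the
vertex $d=\delta=(\frac12,\frac12,0)$, $\beta=(0,\frac12)$ with $F=\{1,2\}$.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[
  whole/.style={draw,circle,minimum size=8mm,inner sep=0pt},
  part/.style={draw,circle,minimum size=8mm,inner sep=0pt,fill=black!15}]
\node[part]  (y1)  at (0,0)     {$y_1$};
\node[part]  (q12) at (1.6,0)   {$q_{12}$};
\node[part]  (y2)  at (3.2,0)   {$y_2$};
\node[part]  (q23) at (4.8,0)   {$q_{23}$};
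\node[whole] (y3)  at (6.4,0)   {$y_3$};
\node[part]  (p1)  at (0,-1.4)  {$p_1$};
\node[part]  (p2)  at (3.2,-1.4){$p_2$};
\node[whole] (p3)  at (6.4,-1.4){$p_3$};
\node[whole] (r)   at (8.2,-0.7){$r$};
\draw[very thick] (p1)--(y1) (y1)--(q12) (q12)--(y2) (y2)--(p2)
                  (y2)--(q23) (y3)--(r) (p3)--(r);
\draw[dashed] (q23)--(y3) (y3)--(p3);
\end{tikzpicture}
\caption{The forest of Example \ref{ex:path} (solid), with the tree $T$ shaded.
The remaining edges of $H-r$ are dashed, and the remaining edges at $r$ are
omitted.}
\label{fig:forest}
\end{figure}

The count does not involve the coefficients of the capacity constraint. It
therefore also applies after further inequalities, such as cutting planes, have
been added.

\begin{corollary}\label{cor:k}
Let $P'$ arise from $P$ by adding finitely many linear inequalities. A vertex of
$P'$ at which at most $k$ of the added inequalities are active has at most $k$
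fractional components. In particular, every vertex of $P$ satisfies
$x+d\in\Xi^V$.
\end{corollary}
\begin{proof}
The forest in the proof of Theorem \ref{thm:main} now has at least $n-k$ edges,
so at most $k$ of its trees avoid $r$. For each such tree $T$, the set
$\{v \mid y_v\in T\}$ is empty or, as before, a connected set of nodes of equal
value. It thus meets at most one maximal connected component. Together these
sets contain all nodes of fractional value.
\end{proof}

The bound is attained. Take $\Xi=\{0,1\}$ and $x\equiv0$, and add the
inequalities $d_v\le\frac12$ for $k$ pairwise non-adjacent nodes. Set
$d_v=\frac12$ on these nodes and $d_v=0$ elsewhere, and choose $\delta$ and
$\beta$ minimal. This point is determined by its active constraints and has $k$
fractional components.

\begin{remark}
The argument also proves \cite[Proposition 3]{Yang}. That formulation has
variables $y\in[0,1]^V$ and $a\ge0$ with $y_u-y_v=a_{uv}-a_{vu}$ for $uv\in E$,
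and one linear budget constraint. With
$q_{uv}\coloneqq y_u+a_{vu}=y_v+a_{uv}$, the conditions $a\ge0$ become
$y_u\le q_{uv}$ and $y_v\le q_{uv}$. The first two paragraphs of the proof of
Theorem \ref{thm:main} then apply with the variables $p_v$ left out and
$n=|V|+|E|$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
In suitable coordinates, the relaxation of \eqref{eq:trip} consists of pairwise
comparisons and one further constraint. At a vertex, that constraint can take
the place of at most one edge of a spanning tree, and the fractional component
is the part of the tree that loses its connection to the root. Neither the
geometry of the grid nor the objective plays a role. Each additional active
inequality raises the bound on the number of fractional components by one.

\end{document}
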